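\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that Online Balanced Descent is Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with $m$-strongly convex hitting costs and squared Euclidean switching costs. Goel and Wierman proved that Online Balanced Descent (OBD) is competitive for every balance parameter $\beta>4/m$, and that its ratio is $3+O(1/m)$ in every dimension when $\beta=2+10/m$. We deduce their theorem, with the explicit ratio $3+40/m$, from the triangle inequality applied to whole trajectories. The proof needs no potential function and no geometry of projections. A separate short argument shows that OBD is competitive for every $\beta>0$, and that a tuned $\beta$ gives ratio $O(m^{-2/3})$ as $m\to0$, the order of the known lower bound for OBD.
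\end{abstract}

\section{Introduction}

In \textit{smoothed online convex optimization} (SOCO), a learner has to follow a changing objective while being charged for its own motion. A convex function $f_t$ is revealed at the start of round $t$, and the learner answers with a point $x_t\in\mathbb{R}^d$. The round costs the \textit{hitting cost} $f_t(x_t)$ plus a \textit{switching cost}, which for us is $\frac12\|x_t-x_{t-1}\|^2$.

SOCO grew out of capacity provisioning for data centers \cite{LWAT11}. The version with strongly convex hitting costs and quadratic switching costs was brought to regression and LQR control by Goel and Wierman \cite{GW19}. Those applications rest on their main theorem, a dimension-free competitive ratio of $3+O(1/m)$ for the Online Balanced Descent (OBD) algorithm of \cite{CGW18}.

Their proof is an amortized analysis. It establishes three lemmas about a quadratic potential, reduces to costs with minimum zero, and divides the rounds according to which player has the larger hitting cost. In the harder case, an obtuse angle created by OBD's projection makes the potential drop. The cases are then merged and the weight of the potential is tuned. One is led to ask: \textit{How much of this is needed for the theorem?}

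It turns out that the stopping rule of OBD is enough. The rule keeps the learner's distance from the minimizer below $1/\sqrt{\beta m}$ times the length of its last step. Conversely, a learner that stays near the minimizers cannot move much unless the offline cost is large. The two facts bound the learner's movement by a fraction of itself plus offline terms, and the fraction is less than one exactly when $\beta>4/m$.

\medskip\noindent\textbf{Contributions of this paper.}
First, Section \ref{cr-sec} gives a self-contained proof of \cite[Theorem 1]{GW19}, for the same algorithm, the same costs and the same parameters (Theorem \ref{cr-thm}). Apart from the quadratic growth of strongly convex functions, it uses only the triangle and Cauchy--Schwarz inequalities.

Second, Section \ref{beyond-sec} shows what is gained by using the projection as well. The restriction $\beta>4/m$ disappears, and the ratio can be tuned to $O(m^{-2/3})$ (Theorem \ref{all-thm}). The proof of Theorem \ref{cr-thm} does not depend on that section.

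\medskip\noindent\textbf{Related work.}
Goel, Lin, Sun and Wierman \cite{GLSW19} proved an $\Omega(m^{-2/3})$ lower bound for OBD as $m\to0$. They also showed that another algorithm, Regularized OBD, attains the optimal ratio $\frac12(1+\sqrt{1+4/m})$. He, Yang, Jiang and Zhang \cite{HYJZ26} recently found the optimal ratio for convex costs of quadratic growth, again through Regularized OBD. These upper bounds use potential functions and do not apply to OBD itself. We know of no earlier proof of the $3+O(1/m)$ bound other than the original one, and of no earlier $O(m^{-2/3})$ bound for OBD.

The closest predecessor of our argument is the analysis of the algorithm that always plays the minimizer of $f_t$. Lin, Goel and Wierman \cite{LGW20} showed that it is competitive under a growth condition and an approximate triangle inequality, and Zhang, Jiang, Lu and Yang \cite{ZJLY21} sharpened its ratio to $1+4/m$; see also \cite{ZHJL26}. From these works we take the idea of routing each online step through the offline points. Senapati and Vaze \cite{SV23} likewise control a gradient method through the squared path length of the minimizers.

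We also borrow from \cite{GW19}. Lemma 3 there compares the online and offline points through the minimizer, and Theorem 2 there combines the balance condition with the triangle inequality to bound the per-round error on slowly varying instances. Our observation is that this second estimate, taken in $\ell_2$ over time, already yields the worst-case competitive ratio. Closing a loop of norm bounds in this way is the small-gain principle of control theory \cite{Zam66}. None of these results is invoked in our proofs.

\section{Smoothed Online Convex Optimization}

Fix $m>0$, a starting point $x_0\in\mathbb{R}^d$, and non-negative $m$-strongly convex functions $f_1,\ldots,f_T$ on $\mathbb{R}^d$. To encode a constrained action set we allow the value $+\infty$, assuming as usual that each $f_t$ is closed and finite somewhere. The learner sees $f_t$ before it chooses $x_t$, and its total cost is
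\begin{equation}\label{soco}
\sum_{t=1}^T \Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big).
\end{equation}
We call this cost $ALG$. Its minimum over all trajectories is $OPT$, attained at $x_1^*,\ldots,x_T^*$, and we set $x_0^*=x_0$. An algorithm is \textit{$C$-competitive} if $ALG\le C\cdot OPT$ on every instance.

Let $v_t$ be the minimizer of $f_t$. Strong convexity enters through the standard growth bound
\begin{equation}\label{growth}
f_t(y)-f_t(v_t)\ \ge\ \tfrac m2\|y-v_t\|^2\qquad\text{for all }y.
\end{equation}
(Compare $f_t(v_t)$ with $f_t((1-s)v_t+sy)$, divide by $s$, and let $s\downarrow0$.)

\medskip\noindent\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean. We write $H_t=f_t(x_t)$ and $M_t=\frac12\|x_t-x_{t-1}\|^2$, and $H$ and $M$ for their sums over $t$. Stars mark the offline counterparts, so $ALG=H+M$ and $OPT=H^*+M^*$. Every trajectory pays at least $F=\sum_t f_t(v_t)\ge0$ in hitting costs. For a sequence $y=(y_1,\ldots,y_T)$ of vectors, put
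\[
N(y)=\Big(\tfrac12\sum_{t=1}^T\|y_t\|^2\Big)^{1/2}.
\]
This is a multiple of the Euclidean norm on $\mathbb{R}^{dT}$, scaled so that the learner's sequence of steps has norm $\sqrt M$.

\section{A Short Competitive Analysis}\label{cr-sec}

Algorithm \ref{obd} recalls OBD. It projects the previous point onto a sublevel set of $f_t$, choosing the level so that the switching cost is $\beta$ times the level. If even the full step to $v_t$ is too cheap to exceed this balance, it plays $v_t$. The level in line \ref{balance-line} exists because the distance from $x_{t-1}$ to $K_t^l$ is continuous and non-increasing in $l$.

\begin{algorithm}[ht]
\caption{Online Balanced Descent with balance parameter $\beta>0$ \cite{CGW18,GW19}}
\label{obd}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE For $l\ge f_t(v_t)$, let $x(l)$ be the point of $K_t^l=\{y: f_t(y)\le l\}$ nearest to $x_{t-1}$.
\STATE If $\frac12\|v_t-x_{t-1}\|^2\le\beta f_t(v_t)$, take $l_t=f_t(v_t)$, so that $x(l_t)=v_t$.
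\STATE Otherwise take the level $l_t$ at which $\frac12\|x(l_t)-x_{t-1}\|^2=\beta l_t$.\label{balance-line}
\STATE Play $x_t=x(l_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here is the theorem of Goel and Wierman, with explicit constants.

\begin{theorem}\label{cr-thm}
For every $\beta>4/m$ and in every dimension, OBD is $C$-competitive for problem \eqref{soco}, where
\[
C=\frac{(1+1/\beta)(1+4/m)}{\big(1-2/\sqrt{\beta m}\big)^2}
 =\frac{(1+\beta)(m+4)}{\big(\sqrt{\beta m}-2\big)^2}.
\]
If $\beta=2+10/m$, then $C\le 3+40/m$.
\end{theorem}

The proof needs one lemma, which holds for any two trajectories with a common starting point. It says that nearby trajectories have similar switching costs.

\begin{lemma}\label{triangle-lem}
$\sqrt M\le\sqrt{M^*}+2N(x-x^*)$.
\end{lemma}

\begin{proof}
With $e_t=x_t-x_t^*$ we have $x_t-x_{t-1}=(x_t^*-x_{t-1}^*)+e_t-e_{t-1}$. Apply the triangle inequality for $N$, noting that $N(e_0,\ldots,e_{T-1})\le N(e_1,\ldots,e_T)$ because $e_0=0$.
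\end{proof}

\begin{proof}[Proof of Theorem \ref{cr-thm}]
OBD stops with $x_t=v_t$ or with $H_t\le l_t=M_t/\beta$. Either way $H_t-f_t(v_t)\le M_t/\beta$, so
\begin{equation}\label{balance}
H-F\le M/\beta .
\end{equation}
Summing \eqref{growth} along each of the two trajectories and using \eqref{balance}, we get
\begin{equation}\label{distance}
N(x-x^*)\ \le\ N(x-v)+N(x^*-v)\ \le\ \sqrt{\frac{M}{\beta m}}+\sqrt{\frac{H^*-F}{m}} .
\end{equation}
Insert this into Lemma \ref{triangle-lem}, move the multiple of $\sqrt M$ to the left, and apply Cauchy--Schwarz:
\[
\Big(1-\frac{2}{\sqrt{\beta m}}\Big)\sqrt M
\ \le\ \sqrt{M^*}+\frac{2}{\sqrt m}\sqrt{H^*-F}
\ \le\ \sqrt{1+\frac4m}\,\sqrt{OPT-F}.
\]
The coefficient on the left is positive since $\beta>4/m$. Squaring, and using \eqref{balance} and $C\ge1$, we conclude that
\[
ALG\ \le\ F+(1+1/\beta)M\ \le\ F+C\,(OPT-F)\ \le\ C\cdot OPT .
\]

Finally, let $\beta=2+10/m$ and $s=\sqrt{\beta m}=\sqrt{2m+10}$. Then $(s-2)^2=m+1+\frac12(s-4)^2\ge m+1$, and hence
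\[
C\ \le\ \frac{(3m+10)(m+4)}{m(m+1)}\ =\ 3+\frac{19m+40}{m(m+1)}\ \le\ 3+\frac{40}{m}.\qedhere
\]
\end{proof}

The costs were used only through non-negativity and \eqref{growth}, the algorithm only through \eqref{balance}, and $\|\cdot\|$ only as a norm. The same ratio therefore holds for any algorithm satisfying \eqref{balance}, for non-convex costs satisfying \eqref{growth}, and for any norm used in both \eqref{soco} and \eqref{growth}. For example, always playing $v_t$ satisfies \eqref{balance} for every $\beta$, and letting $\beta\to\infty$ recovers the ratio $1+4/m$ of \cite{ZJLY21}.

\section{Beyond the Threshold}\label{beyond-sec}

So far we have not used that $x_t$ is the \textit{nearest} point of its sublevel set. That property becomes useful when $\beta\le4/m$, a range in which Theorem \ref{cr-thm} says nothing.

\begin{theorem}\label{all-thm}
For every $\beta>0$, the competitive ratio of OBD for problem \eqref{soco} is at most
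\[
1+\Big(1+\frac1\beta\Big)\Big(4+\frac{4}{\sqrt m}+\frac{16}{\beta m}+8\sqrt{\frac\beta m}\Big).
\]
If $m\le1$ and $\beta=m^{-1/3}$, this is at most $65\,m^{-2/3}$.
\end{theorem}

The exponent agrees with the $\Omega(m^{-2/3})$ lower bound of \cite[Theorem 2]{GLSW19}. That paper writes the balance condition as $M_t=\beta(l_t-f_t(v_t))$. Both of our theorems cover that version too, since it also satisfies \eqref{balance} and $M_t\le\beta l_t$.

The next lemma limits how far a step of OBD can point away from the offline point. Its first case is the obtuse-angle observation of \cite{CGW18,GW19}. Write $u_t=x_t-x_{t-1}$ and $u_t^*=x_t^*-x_{t-1}^*$, and keep $e_t=x_t-x_t^*$.

\begin{lemma}\label{projection-lem}
In every round, $\langle u_t,e_t\rangle\le2\sqrt{\beta/m}\,H_t^*$.
\end{lemma}

\begin{proof}
The point $x_t$ is the projection of $x_{t-1}$ onto the closed convex set $K=K_t^{l_t}$, so $\langle u_t,x_t-y\rangle\le0$ for all $y\in K$. If $x_t^*\in K$, take $y=x_t^*$. Otherwise $l_t<H_t^*$, and so $\|u_t\|^2=2M_t\le2\beta l_t\le2\beta H_t^*$. Taking $y=v_t$ and using \eqref{growth} gives
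\[
\langle u_t,e_t\rangle\le\langle u_t,v_t-x_t^*\rangle\le\sqrt{2\beta H_t^*}\,\sqrt{2H_t^*/m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{all-thm}]
Since $u_t-u_t^*=e_t-e_{t-1}$, we have the identity
\[
2\langle u_t-u_t^*,e_t\rangle=\|u_t-u_t^*\|^2+\|e_t\|^2-\|e_{t-1}\|^2 .
\]
Sum over $t$, and use $e_0=0$ and $M\le2N(u-u^*)^2+2M^*$. This yields
\[
\frac M2-M^*\ \le\ N(u-u^*)^2\ \le\ \sum_t\langle u_t,e_t\rangle-\sum_t\langle u_t^*,e_t\rangle .
\]
By Lemma \ref{projection-lem}, the first sum is at most $2\sqrt{\beta/m}\,H^*$. Inequalities \eqref{balance} and \eqref{distance} hold for all $\beta>0$, so Cauchy--Schwarz and AM--GM give
\[
-\sum_t\langle u_t^*,e_t\rangle
\le2\sqrt{M^*}\,N(e)
\le2\sqrt{\frac{MM^*}{\beta m}}+2\sqrt{\frac{M^*H^*}{m}}
\le\frac M4+\frac{4M^*}{\beta m}+\frac{OPT}{\sqrt m}.
\]
Collecting terms, and bounding each of $H^*$ and $M^*$ by $OPT$, we find
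\[
M\le\Big(4+\frac4{\sqrt m}+\frac{16}{\beta m}+8\sqrt{\frac\beta m}\Big)OPT .
\]
The first claim follows from $ALG\le F+(1+1/\beta)M$ and $F\le OPT$. If $m\le1$ and $\beta=m^{-1/3}$, then $1+1/\beta\le2$ and the last bracket is at most $32\,m^{-2/3}$, which gives the second claim.
\end{proof}

\section{Concluding Remarks}

The $3+O(1/m)$ guarantee for OBD follows from its stopping rule and the triangle inequality. The threshold $\beta>4/m$ also has a plain explanation. Each point is an endpoint of at most two steps, which produces the factor $2$ in Lemma \ref{triangle-lem}, and $\sqrt{\beta m}$ has to exceed that factor.

Two questions remain. We have not optimized the constants in Theorem \ref{all-thm}, and it would be interesting to know the exact ratio of OBD as a function of $\beta$ and $m$. Also, Theorem \ref{cr-thm} holds in every norm, whereas the proof of Theorem \ref{all-thm} needs an inner product. We do not know which other norms admit a dimension-free bound for all $\beta>0$.

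\begin{thebibliography}{GLSW19}

\bibitem[CGW18]{CGW18}
N.~Chen, G.~Goel, and A.~Wierman.
Smoothed online convex optimization in high dimensions via online balanced descent.
In \textit{COLT}, 2018. arXiv:1803.10366.

\bibitem[GLSW19]{GLSW19}
G.~Goel, Y.~Lin, H.~Sun, and A.~Wierman.
Beyond online balanced descent: An optimal algorithm for smoothed online optimization.
In \textit{NeurIPS}, 2019. arXiv:1905.12776.

\bibitem[GW19]{GW19}
G.~Goel and A.~Wierman.
An online algorithm for smoothed regression and LQR control.
In \textit{AISTATS}, 2019. arXiv:1810.10132.

\bibitem[HYJZ26]{HYJZ26}
L.~He, S.~Yang, W.~Jiang, and L.~Zhang.
Optimal competitive ratios for chasing convex functions with quadratic growth.
arXiv:2611.08078, 2026.

\bibitem[LGW20]{LGW20}
Y.~Lin, G.~Goel, and A.~Wierman.
Online optimization with predictions and non-convex losses.
\textit{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.}, 2020. arXiv:1911.03827.

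\bibitem[LWAT11]{LWAT11}
M.~Lin, A.~Wierman, L.~L.~H. Andrew, and E.~Thereska.
Dynamic right-sizing for power-proportional data centers.
In \textit{IEEE INFOCOM}, 2011.

\bibitem[SV23]{SV23}
S.~Senapati and R.~Vaze.
Online convex optimization with switching cost and delayed gradients.
arXiv:2310.11880, 2023.

\bibitem[Zam66]{Zam66}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Part I.
\textit{IEEE Transactions on Automatic Control}, 11(2), 1966.

\bibitem[ZHJL26]{ZHJL26}
L.~Zhang, L.~He, W.~Jiang, and S.~Lu.
Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds.
arXiv:2610.24370, 2026.

\bibitem[ZJLY21]{ZJLY21}
L.~Zhang, W.~Jiang, S.~Lu, and T.~Yang.
Revisiting smoothed online learning.
In \textit{NeurIPS}, 2021. arXiv:2102.06933.

\end{thebibliography}

\end{document}
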